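# Universality and Strictness of the Embedding Between Mixed 0–1 and Linear Bilevel Branch-and-Bound Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet, Hansen, Jaumard, and Savard proved that the Beale–Small algorithm for mixed 0–1 programming is embedded in the Hansen–Jaumard–Savard algorithm for linear bilevel programming, and they left the converse open. We extend their theorem to all static algorithms. These are depth-first binary branch-and-bound algorithms of polynomial depth and polynomial work per node which accept solutions only at leaves and use the incumbent only to discard subtrees. Each of them is embedded in the Beale–Small algorithm, hence in the bilevel algorithm, through a polynomial-time reformulation. We then settle the converse, for the algorithms as those authors state them, with subproblems described by their fixed variables and counted each time a relaxation is solved. The converse holds if the reformulation may take unlimited time. It holds in polynomial time if one conditional test is removed from the bilevel algorithm. For the complete algorithm, it holds through a polynomial-time mapping if and only if P = NP.

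**Key Words.** Bilevel programming, mixed 0–1 programming, embedded algorithms, penalties, computational complexity.

## 1. Introduction

A polynomial reduction between two problems relates their answers, but it need not relate the computations which produce them. Audet et al. (Ref. 1) introduced a finer comparison. One algorithm is embedded in another through a mapping if the mapping carries the sequence of subproblems of the first, term by term, onto that of the second. Their main theorem embeds the algorithm AL(MIP) of Beale and Small (Ref. 2) for mixed 0–1 programming (MIP) in the algorithm AL(BLP) of Hansen, Jaumard, and Savard (Ref. 3) for linear bilevel programming (BLP). They report that the reformulation of Fortuny-Amat and McCarl (Ref. 4) gives no embedding in the other direction, and they leave open whether some other mapping does.

The links between the problems themselves are now better understood. Buchheim (Ref. 5) computes valid constants for the reformulation of Ref. 4 in polynomial time. Basu et al. (Ref. 6) characterize the sets that bilevel programs represent. Sugishita and Carvalho (Ref. 7) prove that BLP remains NP-complete with one first-level variable. These results do not compare executions of algorithms, and we know of no earlier answer to the question of Ref. 1.

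This paper strengthens the embedding theorem in two ways. First, AL(MIP) can be replaced in it by any static algorithm, for any problem. Informally, such an algorithm searches a binary tree depth first, the tree has polynomial depth and is computable node by node in polynomial time, and the incumbent serves only to discard subtrees. In fact, every static algorithm is already embedded in AL(MIP), however AL(MIP) resolves ties and degeneracy (Theorem 4.1).

Second, we settle the converse under the conventions listed at the start of Section 4. AL(BLP) is embedded in AL(MIP) through a reformulation with no time bound, and polynomial time suffices if its first conditional optimality test is omitted (Theorem 4.2). With that test, an embedding through a mapping computable in polynomial time on instances and subproblems exists if and only if P = NP (Theorem 4.3). Thus, unless P = NP, the embedding of Ref. 1 is strict among polynomial embeddings.

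Several known ideas enter the proofs. The evaluation of Boolean circuits by linear inequalities is classical; see Valiant (Ref. 8), Yannakakis (Ref. 9), and Avis et al. (Ref. 10). Disser and Skutella (Ref. 11) and Fearnley and Savani (Ref. 12) design instances on which the simplex method carries out another computation. Balcan et al. (Ref. 13) design instances which steer a branching rule. The last step of the proof of Theorem 4.3 is the pruning argument used for membership comparable sets (Refs. 14 and 15).

Section 2 presents the problems, penalties, and search trees. Section 3 contains two constructions. In Section 4, they are applied to the algorithms, and a small example is given. Section 5 discusses the scope of the results.

## 2. Formulations

All data are rational. An infeasible maximization problem has value $-\infty$.

**2.1. Bilevel Programming Problem.** We consider

$$
\begin{aligned}
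\text{(BLP)}\quad \max_{x,y}\quad & c^tx+d^{1t}y,\\
\text{s.t.}\quad & G^1x+H^1y\le b^1,\quad x\ge0,\\
& y\in\arg\max\{d^{2t}y:\ G^2x+H^2y\le b^2,\ y\ge0\}.
\end{aligned}
$$

As in Ref. 1, the linear constraints of the two levels together define a nonempty polytope. A point of this polytope is a *rational solution* if $y$ is optimal for the follower. Each second-level constraint, including each sign constraint, has a Boolean variable $\alpha_i$, which equals 1 if and only if the constraint is tight.

A subproblem fixes some of the $\alpha_i$. A rational solution *belongs* to it if its tight constraints agree with these fixings. The leader relaxation LR of the subproblem drops the optimality of $y$ and imposes as equalities the constraints with $\alpha_i$ fixed at 1.

**2.2. Mixed 0–1 Programming Problem.** This problem is

$$
\text{(MIP)}\quad \max\{c^tx+d^tu:\ Gx+Hu\le b,\ x\ge0,\ u\in\{0,1\}^{\nu}\}.
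$$

A subproblem fixes some of the $u_i$. Its continuous relaxation replaces them by their values and imposes $0\le u_i\le1$ on the others.

**2.3. Penalties.** Consider an optimal tableau of a linear program, with solution $x^*$ and value $z^*$. A basic variable or slack $s$ and the objective read

$$
s=s^*-\sum_j a_js_j,\qquad z=z^*-\sum_j c_js_j,
$$

where the $s_j$ are nonbasic. If $s^*>0$, the *penalty* of $s$ is

$$
p=s^*\min\{c_j/a_j:\ a_j>0\},
$$

with $\min\emptyset=+\infty$. A variable or slack of value 0 has penalty 0. For a 0–1 variable $u$, we write $p^0(u)$ and $p^1(u)$ for the penalties of $u$ and $1-u$.

Let $\mathcal C$ be the cone with apex $x^*$ obtained by keeping only the sign constraints of the nonbasic variables and slacks. The following facts follow from the definitions and from complementary slackness. They hold for every optimal tableau, degenerate or not.

- **(P1)** $z^*-p$ is the maximum of the objective over $\mathcal C\cap\{s=0\}$.
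- **(P2)** $\mathcal C$ contains $x^*+\lambda(x-x^*)$ for every feasible $x$ and every $\lambda\ge0$.
- **(P3)** A constraint with a positive multiplier in the tableau holds on $\mathcal C$ and is tight at every optimal solution.

**2.4. Search Trees.**

**Definition 2.1.** A *search tree* for an instance $A$ of a maximization problem is a finite nonempty set of words over $\{0,1\}$, closed under prefixes. Each word $\sigma$ is of one of three kinds.

- A *void* word has no children, and $U(\sigma)=-\infty$.
- A *terminal* word has no children. It carries a feasible solution of $A$, of value $U(\sigma)$.
- An *inner* word has the children $\sigma1$ and $\sigma0$. It carries labels $U(\sigma)\ge\beta(\sigma)\ge\gamma(\sigma)$, of which only $\gamma(\sigma)$ may be $-\infty$.

Finite labels are rational numbers. For every inner $\sigma$ and every terminal $\tau$ extending $\sigma$, we require

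$$
U(\sigma0)\le U(\sigma),\qquad U(\sigma1)\le\gamma(\sigma),\qquad U(\tau)\le\beta(\sigma).\tag{1}
$$

If $A$ is feasible, some terminal word must carry an optimal solution.

The *search* of the tree sets $z_{\rm opt}=-\infty$ and visits the empty word. A visit to a void word does nothing. A visit to a terminal word makes it the incumbent, and updates $z_{\rm opt}$, if $U(\sigma)>z_{\rm opt}$. A visit to an inner word proceeds as follows:

- if $z_{\rm opt}\ge\beta(\sigma)$, no child is visited;
- if $\gamma(\sigma)\le z_{\rm opt}<\beta(\sigma)$, only $\sigma0$ is visited;
- if $z_{\rm opt}<\gamma(\sigma)$, then $\sigma1$ is visited, and afterwards $\sigma0$.

We say that $\tau$ lies *to the left* of $\sigma$ if the two words differ in some position and $\tau$ has a 1 in the first such position.

## 3. Reformulations

**3.1. From a Search Tree to MIP.** We build a mixed 0–1 program whose penalties reproduce the labels of a given tree. Suppose that all words are shorter than $D$, and that the numerators and denominators of the finite labels are at most $2^N$ in absolute value.

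We first remove ties. On such numbers,

$$
\langle x\rangle=\lfloor 2^{2N}(x+2^N)\rfloor
$$

is nonnegative and strictly increasing. Let $n(\sigma)$ be the integer whose $D$ binary digits are $\sigma$ followed by ones. For a finite label $\ell(\sigma)$, where $\ell\in\{U,\beta,\gamma\}$, put

$$
\bar\ell(\sigma)=(4D+4)\bigl(2^D\langle\ell(\sigma)\rangle+n(\sigma)\bigr)+4(D-|\sigma|)+\epsilon_\ell,
$$

with $\epsilon_U=2$, $\epsilon_\beta=1$, $\epsilon_\gamma=0$. Infinite labels are unchanged. The finite new labels are nonnegative integers smaller than

$$
K=(4D+4)\,2^D(2^{3N+1}+1).
$$

**Lemma 3.1.** The new labels have the following properties.

(i) If $\sigma$ is inner, then $\bar U(\sigma)>\bar\beta(\sigma)>\bar\gamma(\sigma)$.

(ii) If $\tau$ is a nonvoid proper extension of $\sigma$, then $\bar U(\tau)+2\le\bar U(\sigma)$. If moreover $\tau$ extends $\sigma1$, then $\bar U(\tau)+2\le\bar\gamma(\sigma)$. If $\tau$ is terminal, then $\bar U(\tau)\le\bar\beta(\sigma)$.

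(iii) Let $\tau$ be terminal, and let $\ell(\sigma)$ be a finite label. If $U(\tau)<\ell(\sigma)$, then $\bar U(\tau)<\bar\ell(\sigma)$. If $U(\tau)\ge\ell(\sigma)$ and $\tau$ lies to the left of $\sigma$, then $\bar U(\tau)\ge\bar\ell(\sigma)+1$.

**Proof.** Part (i) follows from the choice of $\epsilon_\ell$. Part (ii) follows from (1), since $n(\tau)\le n(\sigma)$ and $|\tau|>|\sigma|$. For (iii), note that $0\le n(\cdot)<2^D$, and that the last two terms of a new label add up to a number in $[0,4D+2]$. Moreover, $n(\tau)>n(\sigma)$ when $\tau$ lies to the left of $\sigma$. □

Every binary word $\sigma$ of length $k<D$ either is inner or has a terminal or void prefix, possibly $\sigma$ itself. We assign to it five integers.

| Word $\sigma$ | $b$ | $\Delta$ | $c$ | $f$ | $m$ |
|---|---|---|---|---|---|
| inner, $\gamma(\sigma)$ finite | $\bar\beta(\sigma)$ | $\bar U(\sigma)-\bar\beta(\sigma)$ | $\bar\gamma(\sigma)$ | 4 | 2 |
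| inner, $\gamma(\sigma)=-\infty$ | $\bar\beta(\sigma)$ | $\bar U(\sigma)-\bar\beta(\sigma)$ | $K$ | 1 | 2 |
| terminal prefix $\tau$ | $\bar U(\tau)$ | 0 | $K$ | 0 | 1 |
| void prefix | 0 | 0 | 0 | 0 | 0 |

For each *level* $k=0,\dots,D-1$, take a separate Boolean circuit which computes the binary digits of these integers from $\sigma=(u_1,\dots,u_k)$. By the De Morgan laws, at the cost of doubling the size, we may assume that negations occur only at the inputs. Introduce a continuous variable $g\ge0$ for each gate, with the following *defining constraints*:

- $g\le u_j$ or $g\le1-u_j$, for an input literal;
- $g\le0$ or $g\le1$, for a constant;
- $g\le g'$ and $g\le g''$, for the conjunction of $g'$ and $g''$;
- $g\le g'+g''$ and $g\le1$, for their disjunction.

Setting all gates to 0 is feasible for all inputs in $[0,1]$. For 0–1 inputs, the truth values of the gates are feasible, and they bound every feasible solution from above.

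Let $b_k,c_k,f_k,m_k$ be the linear forms $\sum_i2^ig_i$ in the corresponding output gates of level $k$. Let $s_{ki}$ be the output gate for digit $i$ of $\Delta$.

The program $M$ has the 0–1 variables $u_1,\dots,u_D$ and $a$. Besides the gates, it has nonnegative continuous variables $z$, $v_0,\dots,v_D$, and $q_{ki}$. The defining constraints of the $v_j$ and $q_{ki}$ are

$$
\begin{aligned}
&v_0\le a, && v_0\le1-a,\\
&v_j\le u_j, && v_j\le1-u_j,\qquad j=1,\dots,D,\\
&q_{ki}\le2s_{ki}, && q_{ki}\le2v_0.
\end{aligned}
$$

Write $\rho_k=(K+2)^2(v_1+\dots+v_k)$, so that $\rho_0=0$. The program maximizes $z$ subject to all defining constraints and, for each level $k$,

$$
z\le b_k+\sum_i2^iq_{ki}+u_{k+1}+\rho_k,\tag{2}
$$

$$
z\le c_k+K(1-u_{k+1})+\rho_k,\tag{3}
$$

$$
2u_{k+1}\le f_k+\rho_k,\tag{4}
$$

$$
1+a\le m_k+\rho_k.\tag{5}
$$

For a word $\sigma$ of length $k$ in the tree, let $M(\sigma)$ be the subproblem which fixes $(u_1,\dots,u_k)$ at $\sigma$. Let $\mathrm{CR}(\sigma)$ be its continuous relaxation. In $\mathrm{CR}(\sigma)$, we have $\rho_0=\dots=\rho_k=0$.

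**Proposition 3.1.** If $\sigma$ is void, then $\mathrm{CR}(\sigma)$ is infeasible. If $\sigma$ is terminal, then $\mathrm{CR}(\sigma)$ has value $\bar U(\sigma)$, and $(u,a)$ is integral in all its feasible solutions.

**Proof.** In the void case, (5) gives $1+a\le0$.

In the terminal case, (5) and (4) give $a=u_{k+1}=0$. Then $\rho_{k+1}=0$, and induction gives $u_j=0$ for all $j>k$. Constraint (2) gives $z\le\bar U(\sigma)$. This value is attained by giving the gates their truth values and setting $v=q=0$. Indeed, (2) and (3) hold at the earlier levels by Lemma 3.1(ii). Constraint (4) holds there because $\gamma$ is finite at each prefix that $\sigma$ continues with a 1. The remaining constraints are immediate. □

**Corollary 3.1.** $M$ is feasible if and only if $A$ is. In an optimal solution of $M$, the word $u$ has a terminal prefix which carries an optimal solution of $A$.

**Proof.** Each word of length $D$ has a void or terminal prefix. Apply Proposition 3.1 and the first assertion of Lemma 3.1(iii). □

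The relaxations at inner words are highly degenerate. Nevertheless, the relevant penalties do not depend on the optimal basis.

**Proposition 3.2.** Let $\sigma$ be inner, of length $k$, with new labels $\bar U,\bar\beta,\bar\gamma$. The value $z^*$ of $\mathrm{CR}(\sigma)$ satisfies $\bar U<z^*<\bar U+1$, and $a=1/2$ in every optimal solution. For every optimal tableau and for $h=0,1$,

$$
\begin{aligned}
&z^*-p^1(u_{k+1})=\bar\gamma, && z^*-p^0(u_{k+1})=\bar U,\\
&\bar\beta\le z^*-p^h(a)\le\bar\beta+1, && p^h(u_j)=0\quad(j>k+1).
\end{aligned}
$$

**Proof.** Write $w=u_{k+1}$ and $\Delta=\bar U-\bar\beta\ge1$. Let $Q\subset\mathbb R^3$ be the set of points $(z,w,a)$ such that

$$
z\le\bar\beta+2\Delta\min\{a,1-a\}+w\tag{6}
$$

and

$$
z\le\bar\gamma+K(1-w)\ \text{ if }\bar\gamma\text{ is finite},\qquad w\le1/2\ \text{ otherwise}.\tag{7}
$$

The constraints of level $k$ show that the feasible set of $\mathrm{CR}(\sigma)$ projects into $Q$. Inequality (6) comes from (2), and (7) comes from (3) or (4). Call these two constraints of level $k$ *principal*.

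The set $Q$ is a cone. Its apex, which is the unique maximizer of $z$ over $Q$, is $(\bar U+w^*,w^*,1/2)$, where

$$
w^*=(K+\bar\gamma-\bar U)/(K+1)\ \text{ if }\bar\gamma\text{ is finite},\qquad w^*=1/2\ \text{ otherwise}.
$$

In both cases, $\min\{w^*,1-w^*\}\ge1/(K+1)$. We show that the cone $\mathcal C$ of any optimal tableau projects exactly onto $Q$.

*The projection contains $Q$.* Lift a point of $Q$ near the apex as follows.

- Set $v_0=\min\{a,1-a\}$ and $v_{k+1}=1/(K+2)$, and set the other $v_j$ to 0.
- At levels $j\le k$, give the gates their truth values, and set $q_{ji}=2v_0s_{ji}$.
- At levels $j>k$, set the gates and the $q_{ji}$ to 0.
- Choose $u_{k+2},\dots,u_D$ arbitrarily in $[0,1]$.

The defining and principal constraints hold. At a lift $x^\circ$ of the apex, all other constraints (2)–(5) are strict. For levels $j>k$, this is because $\rho_j=K+2$ and $z<\bar U+1\le K$. For levels $j\le k$, it follows from the table, from $z<K$, and from Lemma 3.1(ii).

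Hence all points of $Q$ close enough to the apex have feasible lifts. Therefore $z^*=\bar U+w^*$, the point $x^\circ$ is optimal, and every optimal solution projects onto the apex. By (P2), the projection of $\mathcal C$ contains $Q$.

*The projection is contained in $Q$.* The principal constraints are the only constraints containing $z$ or $w$ which are tight at $x^\circ$. By (P3), the others have multiplier 0. The dual equation of $z$ shows that a principal multiplier is positive, and the dual equation of $w$ then shows that both are.

Call a gate, a $q_{ji}$, or a $v_j$ *active* if it occurs on the right-hand side of a constraint with a positive multiplier. Such a variable has cost 0, has only positive coefficients on right-hand sides, and occurs on the left only in its defining constraints. By dual feasibility, one of its defining constraints has a positive multiplier. That constraint is tight at $x^\circ$ and holds on $\mathcal C$.

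Induction along the circuit now shows that, on $\mathcal C$, each active gate of level $k$ is at most its truth value. Likewise $v_1,\dots,v_k$ are active, and their tight defining constraints read $v_j\le0$.

Every $q_{ki}$ is active. If digit $i$ of $\Delta$ is 0, its only tight defining constraint is $q_{ki}\le2s_{ki}$. Then $s_{ki}$ is active, and $q_{ki}\le0$ on $\mathcal C$. If the digit is 1, its only tight defining constraint is $q_{ki}\le2v_0$. This case occurs because $\Delta\ge1$, so $v_0$ is active.

The two defining constraints of $v_0$ are the only constraints containing $a$ which are tight at $x^\circ$. By the dual equation of $a$, their multipliers are equal, hence both are positive. Thus $v_0\le\min\{a,1-a\}$ on $\mathcal C$. Substituting all these bounds in the principal constraints gives (6) and (7) on $\mathcal C$.

*The penalties.* By (P1), those of $w$ and $a$ can be computed over $Q$. The maximum of $z$ is $\bar\gamma$ for $w=1$, and it is $\bar U$ for $w=0$.

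For $a=h$, the point $(\bar\beta,0,h)$ lies in $Q$. Moreover, $z\le\bar\beta+1$ follows from (6) if $w\le1$, and from (7) otherwise.

Finally, for $j>k+1$, the optimal solution $x^\circ$ can be chosen with $u_j=h$. Hence $p^h(u_j)=0$. □

**3.2. From Satisfiability to BLP.** The second construction gives a bilevel instance whose optimal value is hard to compute, while many of its penalties are explicit.

Let $s_1,\dots,s_r$ be affine functions of the first-level variables which the first-level constraints keep nonnegative. As in Ref. 1, the condition $\min\{s_1,\dots,s_r\}=0$ is imposed through a new second-level variable $v$. This variable has coefficient 1 in the follower objective, second-level constraints $v\le s_i$, and the first-level constraint $v=0$. Following Section 4.3 of Ref. 1, such variables $v$ are deleted from LR before penalties are computed. We write $\alpha(s)$ for the Boolean variable of the second-level constraint whose slack in LR is $s$.

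Let $\varphi_1,\dots,\varphi_4$ be formulas in conjunctive normal form, on disjoint sets of variables and without empty clauses. Let $n\ge1$ and $W=(n+4)^2$. The instance $A(\varphi,n)$ is defined as follows.

The first-level variables are $x_0,\dots,x_4,g_1,g_2\in[0,1]$, together with a variable $\xi\in[0,1-x_j]$ for each variable of $\varphi_j$. The two literals of this variable are represented by $\xi$ and $1-x_j-\xi$. For each clause of $\varphi_j$, a first-level constraint requires twice the sum of its literals to be at least $1-x_j$. The device above imposes

$$
\min\{x_0,\dots,x_4\}=0,\qquad\min\{g_1,g_2\}=0,\qquad\min\{\xi,1-x_j-\xi\}=0,
$$

the last condition for each $j$ and each variable $\xi$ of $\varphi_j$.

There are further second-level variables $y_1,\dots,y_n,t,e_1,\dots,e_4$. They have coefficient 0 in the follower objective, and their only second-level constraints are their sign constraints. The remaining first-level constraints are

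$$
1-x_0\le2g_i\ \ (i=1,2),\qquad y_i\le1\ \ (1\le i\le n),\qquad e_j+t\le1\ \ (1\le j\le4).
$$

The leader maximizes

$$
\sum_{j=1}^4(6-j)Wx_j+\sum_{i=1}^n(n+4-i)y_i+(10W+3)t+\sum_{j=1}^4(5-j)We_j+2g_1+g_2.
$$

Let $Z$ be the value of LR for the initial instance. It is attained with $x_1,\dots,x_4$, the $y_i$, $t$, $g_1$, $g_2$ equal to 1, and with $e=0$, $\xi=0$. For $j=1,\dots,4$, put

$$
\zeta_j=Z-(6-j)W-1.
$$

Let $\mathrm H_j$ be the statement that $j$ is the largest index for which $\varphi_j$ is satisfiable.

**Proposition 3.3.** Every rational solution has $x_0=1$ and $x_j=0$ for some $j\ge1$. For any such $j$, the formula $\varphi_j$ is satisfiable, and the value of the solution is at most $\zeta_j$. Under $\mathrm H_j$, the optimal value is $\zeta_j$.

**Proof.** Some $g_i$ vanishes. Hence $x_0=1$, and some other $x_j$ vanishes. The variables of $\varphi_j$ are then 0–1 and satisfy its clauses. The vanishing of $x_j$ and $g_i$ costs at least $(6-j)W+1$.

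Conversely, suppose that $\varphi_j$ is satisfiable. In the solution of value $Z$, set $x_0=1$ and $x_j=g_2=0$, and insert a satisfying assignment of $\varphi_j$. This is a rational solution of value $\zeta_j$. □

Call a subproblem *regular* if its Boolean variables fixed at 1 are among $\alpha(x_0)$, $\alpha(y_i)$, $\alpha(t)$, $\alpha(e_j)$, and if no $\alpha(e_j)$ is fixed at 1 unless $\alpha(t)$ is.

**Proposition 3.4.** In a regular subproblem, every optimal solution of LR has $g_1=g_2=1$, and so is not rational. For every optimal tableau, the second-level slacks which are not set to 0 by a fixing have the following penalties.

| Slack | Penalty |
|---|---|
| $x_j$, $j\ge1$ | $(6-j)W$ |
| $e_j$, when $\alpha(t)$ is fixed at 1 | $(5-j)W$ |
| $y_i$ | $n+4-i$ |
| $t$, $g_1$, $g_2$ | 3, 2, 1, respectively |
| all others | 0 |

**Proof.** In an optimal solution, each slack in the first four rows equals 1 unless it is set to 0 by a fixing. All other second-level slacks vanish, except possibly $x_0$, which can be set to 0 at no cost. This proves the first assertion and the last row.

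The other entries are upper bounds by (P1) and (P2). Indeed, the stated loss is obtained by setting $x_j=0$ with the variables of $\varphi_j$ equal to $1/2$, by setting $t=0$ with all $e_j=1$, or by setting $y_i=0$ or $e_j=0$ alone. The variable $g_i$ can be decreased to $1/2$ at the stated rate.

For the lower bounds, note that the constraints $1-x_0\le2g_i$ are strict at the optimum. The tight constraints split into independent blocks: $x_0$; each $x_j$ with the variables of $\varphi_j$; each $y_i$; each $g_i$; and $(t,e)$. The last block splits into the single $e_j$ when $t$ is set to 0. Thus $\mathcal C$ is a product, and the optimal solution maximizes each part of the objective over the corresponding factor.

If a block has a single variable in the objective, setting that variable to 0 therefore loses its coefficient. In the block $(t,e)$, each $e_j$ has a positive cost and is bounded above only by $e_j+t\le1$. These four constraints have positive multipliers and hold on $\mathcal C$. For $t=0$, the block then contributes at most $10W$, a loss of at least 3. □

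## 4. Embedded Algorithms

We recall the notion introduced in Ref. 1.

**Definition 4.1.** An algorithm is *embedded* in a second algorithm through a mapping $B$ if the following holds for every instance $A_0$. When the first algorithm generates the subproblems $A_0,A_1,\dots$, the second, applied to $B(A_0)$, generates $B(A_0),B(A_1),\dots$.

The mapping is a *reformulation* if, for every instance $A_0$, an optimal solution of $B(A_0)$ yields one of $A_0$ in polynomial time. We call it *polynomial* if it is computable in polynomial time on instances and on their subproblems.

The following conventions specify the details that this definition and the two algorithms leave open.

- **(C1)** The generated sequence consists of the subproblems on which Step b below is executed.
- **(C2)** A subproblem of MIP is the initial instance with a set of fixings. A subproblem of BLP is the initial instance with the list of its fixings, in the order in which they were made, simultaneous ones being listed by index. A subproblem records neither the incumbent nor the steps which made its fixings.
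- **(C3)** The optimal tableau, the eliminated variables, and the set of relations attached to a subproblem are polynomial-time functions of that subproblem. Ties are broken by index. The choice in Step k of AL(MIP), however, is arbitrary and may depend on the whole run.

Both algorithms start with $z_{\rm opt}=-\infty$. A branching generates one child and leaves the other *pending*. When a subproblem is fathomed, the most recent pending subproblem is generated; if there is none, the algorithm stops. We keep the step letters of Ref. 1.

**4.1. Bilevel Programming Problem.** AL(BLP) maintains a set $R$ of relations $\sum_{i\in I}\alpha_i\ge1$, satisfied by all rational solutions belonging to the current subproblem. Each second-level variable with a nonzero follower cost yields one relation, in which $I$ indexes the constraints that block its improving direction. Whenever an $\alpha_i$ is fixed at 1, the resulting equation is used to eliminate a second-level variable.

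**Algorithm AL(BLP).**

- **Step b.** Solve LR, with value $z^*$. Fathom if $z^*\le z_{\rm opt}$.
- **Step c.** Fathom if the dual of the current follower problem is infeasible.
- **Steps d, e.** If the solution of LR is rational for the current subproblem and for the initial instance, make it the incumbent and fathom.
- **Step f.** Compute the penalties $p_i$ of the second-level slacks. Let $\Pi$ be the maximum of $\min_{i\in I}p_i$ over the relations of $R$, or 0 if $R$ is empty. Fathom if $z^*-\Pi\le z_{\rm opt}$.
- **Step h.** Fix at 0 every free $\alpha_i$ with $z^*-p_i\le z_{\rm opt}$.
- **Step i.** Fathom if all variables of some relation are fixed at 0.
- **Step j.** Add the relations of the remaining second-level variables, and delete redundant relations.
- **Step k.** If a relation has one free variable and all its other variables are fixed at 0, fix that variable at 1 and go to Step b.
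- **Step l.** Branch on a free $\alpha_i$ of largest penalty, taking $\alpha_i=1$ first.

Step h is the first conditional optimality test mentioned in the introduction. In the example of Ref. 1, a fixing that a relation implies right after backtracking is made before LR is solved again. Our proofs apply with or without this shortcut.

The tests are valid (Ref. 3): a rational solution belonging to the current subproblem is discarded only if its value does not exceed the incumbent value, updated at Step e if applicable.

**Lemma 4.1.** The following statements hold with or without Step h.

(i) A new incumbent belongs to the subproblem at which it is found.

(ii) When a subproblem $X$ is generated, $z_{\rm opt}$ is the largest value of a rational solution belonging neither to $X$ nor to a pending subproblem, or $-\infty$ if there is no such solution.

**Proof.** By validity, every rational solution better than $z_{\rm opt}$ belongs to $X$ or to a pending subproblem. Each pending subproblem has $\alpha_i=0$ for some $i$ with $\alpha_i=1$ in $X$. No solution of the relaxation LR of $X$ belongs to such a subproblem, which gives (i).

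By (i), the incumbent belongs to an earlier fathomed subproblem. The fixings of that subproblem contradict those of $X$ and of every pending subproblem. Together with the first sentence, this gives (ii). □

**4.2. Mixed 0–1 Programming Problem.** The Beale–Small algorithm, in the form given in Ref. 1, is as follows.

**Algorithm AL(MIP).**

- **Step b.** Solve the continuous relaxation, with value $z^*$. Fathom if $z^*\le z_{\rm opt}$.
- **Step d.** If the 0–1 variables are integral, update the incumbent and fathom.
- **Step f.** Let $\Pi=\max_i\min\{p^0(u_i),p^1(u_i)\}$, over the free variables. Fathom if $z^*-\Pi\le z_{\rm opt}$.
- **Step k.** If $z^*-p^h(u_i)\le z_{\rm opt}$ for some pair $(i,h)$, choose one such pair, fix $u_i=1-h$, and go to Step b.
- **Step l.** Choose $(i,h)$ maximizing $p^h(u_i)$. Branch on $u_i$, taking $u_i=h$ first.

By (C3), the two subproblems that Step l would create from $X$ can be computed from $X$ in polynomial time. We call them the *first child* and the *second child* of $X$, whether or not a run reaches Step l at $X$. Two subproblems *conflict* if they fix some variable at opposite values.

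**Lemma 4.2.** Let $X$ be generated in a run of AL(MIP) on an instance with $\nu$ 0–1 variables.

(i) The successor of $X$, if any, either adds one fixing to $X$ or conflicts with $X$. In the second case, $X$ is fathomed, and its successor is the most recent pending subproblem.

(ii) The generated subproblems are distinct. Those which come after $X$ and do not conflict with it form a consecutive block right after $X$. At most two of them add exactly one fixing to $X$.

(iii) At most $\nu$ subproblems are pending at any time.

(iv) The algorithm branches at $X$ if and only if the successor of $X$ is its first child.

**Proof.** Parts (i)–(iii) describe depth-first search; the block in (ii) consists of the descendants of $X$.

For (iv), let $(i,h)$ be the pair of Step l, and suppose that Step k fixes $u_i=h$. Then $z^*-p^{1-h}(u_i)\le z_{\rm opt}$. Since $p^h(u_i)\ge p^{1-h}(u_i)$, we have $\Pi\ge p^{1-h}(u_i)$. Hence Step f would have fathomed $X$, a contradiction. □

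**4.3. Embedding of Static Algorithms in AL(MIP) and AL(BLP).**

**Definition 4.2.** An algorithm is *static* if each instance $A$ has a search tree with the following properties.

(a) The depth is polynomial in the size of $A$. The kind and the labels of a word, and the solution carried by a terminal word, are computable in polynomial time from $A$ and the word.

(b) The subproblems generated by the algorithm correspond, in order, to the words visited by the search. The instance $A$ and the word are computable in polynomial time from the subproblem.

For instance, consider a depth-first binary branch-and-bound method of polynomial depth which accepts solutions only at leaves. Suppose that its bounds do not increase along branches, and that its nodes are processed in polynomial time, using the incumbent only for comparison with the bound. Such a method is static, with $U=\beta=\gamma$ equal to the bound. Neither the nature of the bound nor that of the disjunctions matters.

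AL(MIP) is also static when Step k chooses the pair of Step l. One takes $U=z^*$, $\beta=z^*-\Pi$, and $\gamma=z^*-\max p^h(u_i)$.

**Theorem 4.1.** Every static algorithm is embedded in AL(MIP) through a polynomial reformulation. This holds for every choice of optimal tableaux and every resolution of the choices in Steps k and l of AL(MIP).

**Proof.** Map $A$ to the program $M$ of Section 3.1, and map the subproblem of word $\sigma$ to $M(\sigma)$. The five integers attached to a word are computable in polynomial time by examining its prefixes. Circuits for them, and hence $M$, can therefore be constructed in polynomial time. By Corollary 3.1, the mapping is a reformulation.

We prove by induction that AL(MIP) generates $M(\sigma)$ when the search visits $\sigma$, and that the pending subproblems correspond to the postponed visits. We also prove that the incumbent value $\bar z$ of AL(MIP) is $\bar U(\tau)$, where $\tau$ is the incumbent word of the search, or $-\infty$ if there is none. Below, $z_{\rm opt}$ denotes the incumbent value of the search.

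The word $\tau$ lies to the left of $\sigma$. By Lemma 3.1(iii), every finite label $\ell(\sigma)$ satisfies

$$
z_{\rm opt}<\ell(\sigma)\ \Rightarrow\ \bar z<\bar\ell(\sigma),\qquad z_{\rm opt}\ge\ell(\sigma)\ \Rightarrow\ \bar z\ge\bar\ell(\sigma)+1.\tag{8}
$$

If $\sigma$ is void or terminal, $M(\sigma)$ is fathomed by Proposition 3.1. By (8), the two incumbents are updated in the same cases.

Let $\sigma$ be inner, and apply Proposition 3.2. Step d does not apply, since $a=1/2$. Moreover, $z^*-\Pi$ lies in $[\bar\beta,\bar\beta+1]$. By (8), Step b or Step f fathoms $M(\sigma)$ if and only if $z_{\rm opt}\ge\beta(\sigma)$.

Otherwise, $\bar z<\bar\beta$, and $p^1(u_{k+1})$ is the only penalty which can pass the test of Step k. It does so if and only if $z_{\rm opt}\ge\gamma(\sigma)$, and then $M(\sigma0)$ is generated. If it does not, Step l is reached. Since $\bar\gamma<\bar\beta$, the unique largest penalty is $p^1(u_{k+1})$. Thus $M(\sigma1)$ is generated, and $M(\sigma0)$ becomes pending.

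These are the three cases of a visit to an inner word. □

**Corollary 4.1.** Every static algorithm is embedded in AL(BLP) through a polynomial reformulation.

**Proof.** Theorem 4.1 of Ref. 1 states that AL(MIP) is embedded in AL(BLP), executed as in that paper, through the polynomial reformulation which replaces each condition $u_i\in\{0,1\}$ by the bilevel form of $\min\{u_i,1-u_i\}=0$. Compose it with the reformulation above. □

**4.4. Embedding of Algorithm AL(BLP) in AL(MIP).** We begin with the positive results.

**Theorem 4.2.** Assume (C1)–(C3).

(i) AL(BLP) without Step h is embedded in AL(MIP) through a polynomial reformulation.

(ii) AL(BLP) is embedded in AL(MIP) through a computable reformulation, with no bound on its time or size.

(iii) If P = NP, then AL(BLP) is embedded in AL(MIP) through a polynomial reformulation.

**Proof.** (i) We show that the algorithm is static. Attach the initial instance to the empty word. Given the subproblem $X$ attached to $\sigma$, process it as if $z_{\rm opt}=-\infty$, and classify $\sigma$ as follows.

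- If Step e accepts a solution which belongs to $X$, then $\sigma$ is terminal and carries that solution.
- If $X$ is fathomed in any other way, then $\sigma$ is void.
- If Step k produces a subproblem, attach it to $\sigma0$, make $\sigma1$ void, and put $U=z^*$, $\beta=z^*-\Pi$, $\gamma=-\infty$.
- If Step l branches, attach the children to $\sigma1$ and $\sigma0$, and put $U=z^*$, $\beta=\gamma=z^*-\Pi$.

We check (1). The first inequality is clear. For the second, suppose that Step l is reached and that $\Pi>0$. A relation attaining $\Pi$ contains no variable fixed at 1, since such a variable has penalty 0. As it passed Step i, it contains a free variable. The branching penalty is therefore at least $\Pi$, and $U(\sigma1)\le z^*-\Pi$.

For the third inequality, the solution at a terminal descendant belongs to $X$. It makes some constraint of each relation tight, so its value is at most $z^*-\Pi$.

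Without Step h, the incumbent affects only Steps b and f. Their combined effect at an inner word is the test $z_{\rm opt}\ge\beta$. By Lemma 4.1(i), the actual run never updates the incumbent at a void word. Hence the run is the search of this tree, and it finds an optimal solution, if one exists, at a terminal word.

The depth is at most the number of second-level constraints. The word of a subproblem is recovered by following its fixings from the root. Theorem 4.1 now applies.

(ii) Run AL(BLP), and take the tree of the subproblems that it actually generates. A fathomed subproblem is terminal if it updates the incumbent, and void otherwise. Let $\Omega$ be the value of the initial LR plus 1, and put $U=\beta=\Omega$ at all other subproblems. At a branching, put $\gamma=\Omega$. At a fixing by Step k, put $\gamma=-\infty$, attach the successor to $\sigma0$, and add a void word $\sigma1$.

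This is a search tree whose search is the run. The proof of Theorem 4.1 applies, with circuits built from truth tables.

(iii) It suffices to show that, if P = NP, the tree in (ii) can be followed from the root in polynomial time. The path already followed determines the current subproblem $X$ and the pending subproblems. To process $X$, only $z_{\rm opt}$ is missing.

Consider the question whether some rational solution of value at least $\theta$ belongs neither to $X$ nor to a pending subproblem. This question is in NP. A certificate is the set $I$ of tight second-level constraints, and one checks three conditions:

- $I$ disagrees with the fixings of each of these subproblems;
- $d^2$ lies in the cone generated by the outward normals, with respect to $y$, of the constraints in $I$;
- some point of value at least $\theta$ satisfies the first-level constraints, the constraints in $I$ as equalities, and the other second-level constraints strictly.

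The last two conditions are tested by linear programming. The value $z_{\rm opt}$ is either $-\infty$ or the value of some LR, so it has polynomial size. If P = NP, Lemma 4.1(ii), binary search, and rational reconstruction give it in polynomial time. Hence AL(BLP) is static. □

To show that the hypothesis in (iii) is necessary, we follow AL(BLP) on $A(\varphi,n)$. Put $s=2^n$. Let $D_1,\dots,D_s$ be the subproblems with the fixings

$$
\alpha(x_1)=\dots=\alpha(x_4)=0,\quad\alpha(x_0)=1,\quad(\alpha(y_1),\dots,\alpha(y_n))=\eta,\quad\alpha(t)=1,
$$

where $\eta$ runs through $\{0,1\}^n$ in decreasing lexicographic order. For $j=1,\dots,4$, let $C_{rj}$ be obtained from $D_r$ by appending

$$
\alpha(e_1)=\dots=\alpha(e_{j-1})=0,\qquad\alpha(e_j)=1.
$$

**Lemma 4.3.** Under $\mathrm H_j$, AL(BLP) generates $D_1,\dots,D_s$ in this order. The successor of $D_r$ is $C_{rj}$. The subproblems $C_{r,j+1},\dots,C_{r4}$ are generated later, in this order, and before $D_{r+1}$ if $r<s$. For $r<s$, the part $S_r$ of the sequence from $C_{r4}$ to $D_{r+1}$, both included, does not depend on $j$. It can be written down in polynomial time.

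**Proof.** We use Proposition 3.4 throughout. There is one relation for each minimum condition, and each contains a variable of penalty at most 2. Thus $\Pi\le2$ in regular subproblems. In the regular subproblems examined below, every relation keeps a variable which is not fixed at 0, so Steps c and i do not fathom them. Neither does Step e.

*First phase.* At the root, the algorithm branches on $\alpha(x_1)$. Suppose that it has backtracked to $\alpha(x_1)=\dots=\alpha(x_i)=0$. Then $z^*=Z$, and $z_{\rm opt}\le\zeta_i$ by Proposition 3.3. The gap $z^*-z_{\rm opt}$ exceeds $\Pi$ and the penalty of every free variable. Hence the subproblem is not fathomed, and Step h fixes nothing.

For $i<4$, the algorithm branches on $\alpha(x_{i+1})$. For $i=4$, the first relation forces $\alpha(x_0)=1$. At this point nothing is pending, and no rational solution belongs to the current subproblem. By Lemma 4.1(ii) and Proposition 3.3, $z_{\rm opt}=\zeta_j$ for the rest of the run.

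*Second phase.* Consider a regular subproblem in which none of $e_1,e_2,e_3$ is set to 0 by a fixing. Let $\delta$ be the sum of the tabulated penalties of those $y_i$ and $t$ which are set to 0. Then $z^*=Z-\delta$, or $z^*=Z-\delta-W$ if $\alpha(e_4)$ is fixed at 1. Since

$$
1+2+\dots+(n+3)<W\qquad\text{and}\qquad\zeta_j<Z-2W,
$$

the subproblem is not fathomed, and Step h can fix only variables $\alpha(e_i)$ of positive penalty.

The algorithm therefore branches on $\alpha(y_1),\dots,\alpha(y_n),\alpha(t)$ in this order, and it generates the $D_r$. At $D_r$, we have $3\le\delta<W$. Step h fixes $\alpha(e_i)$ if and only if

$$
Z-\delta-(5-i)W\le\zeta_j,
$$

that is, $(1+i-j)W\le\delta-1$, that is, $i<j$. Step l then branches on $\alpha(e_j)$ and generates $C_{rj}$. The sibling of $C_{rj}$ has the same relaxation as $D_r$. If $j<4$, it branches on $\alpha(e_{j+1})$, and so on up to $C_{r4}$.

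At $C_{r4}$, at its sibling, and at the sibling of $D_r$, the algorithm branches on $\alpha(g_1)$. Since $x_0=0$, the child with $\alpha(g_1)=1$ is infeasible. In the other child, the second relation forces $\alpha(g_2)=1$, which is also infeasible. If $r<s$, the algorithm then backtracks on some $\alpha(y_i)$ and descends to $D_{r+1}$. This describes $S_r$ without reference to $j$. □

Thus $D_r$ has four possible successors, according to the incumbent. We now show that no mapping into AL(MIP) is consistent with all four hypotheses once $s$ is large, and that an inconsistency can be found efficiently.

**Proposition 4.1.** Suppose that AL(BLP) is embedded in AL(MIP) through a polynomial mapping $B$. Given $\varphi_1,\dots,\varphi_4$, one can compute in polynomial time an index $j$ such that $\mathrm H_j$ is false.

**Proof.** Let $\nu$ be the number of 0–1 variables of $B(A(\varphi,n))$. Take the least $n$ such that $s=2^n>\nu$. Since $\nu$ is bounded by a polynomial in $n$ and the size of the formulas, $s$ is polynomial in that size. Compute

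$$
N_r=B(D_r),\qquad M_{rj}=B(C_{rj}),
$$

and the images of the terms of all $S_r$. Under $\mathrm H_1$, all these images are generated by AL(MIP). If one of them is not a subproblem of $B(A(\varphi,n))$, output 1. Otherwise, apply the first of the following cases that occurs.

*Case 1. Some $M_{rj}$ neither adds exactly one fixing to $N_r$ nor conflicts with it.* Output $j$. Under $\mathrm H_j$, the subproblem $M_{rj}$ would be the successor of $N_r$, contrary to Lemma 4.2(i).

*Case 2. For some $r$, either $M_{r1},\dots,M_{r4}$ are not distinct, or one of $M_{r3},M_{r4}$ does not conflict with $N_r$.* Output 1. Under $\mathrm H_1$, these four subproblems are generated after $N_r$, in this order, so they are distinct. If $M_{r3}$ or $M_{r4}$ does not conflict with $N_r$, then none of $M_{r1},M_{r2},M_{r3}$ does, by Lemma 4.2(ii). As Case 1 does not occur, all three add exactly one fixing to $N_r$. This contradicts Lemma 4.2(ii).

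In the remaining cases, $M_{r3}\ne M_{r4}$, and both conflict with $N_r$, for every $r$. Under $\mathrm H_j$ with $j\in\{3,4\}$, each $N_r$ is therefore fathomed, and $M_{rj}$ is the most recent pending subproblem at that time.

Let $X_0=M_{r4},X_1,\dots,X_m=N_{r+1}$ be the image of $S_r$. For $i<m$, call $X_i$ *open* if $X_{i+1}$ is its first child and its second child is not among $X_{i+2},\dots,X_m$. This can be tested in polynomial time. By Lemma 4.2(iv), under $\mathrm H_3$ or $\mathrm H_4$, the second children of the open terms are exactly the subproblems which become pending along this sequence and are still pending at $N_{r+1}$.

*Case 3. The image of some $S_r$ has an open term.* Let $Y$ be the second child of its last open term. Under either $\mathrm H_3$ or $\mathrm H_4$, the successor of $N_{r+1}$ is $Y$. Output an index $j\in\{3,4\}$ with $M_{r+1,j}\ne Y$.

*Case 4. No term is open.* Output 4. Under $\mathrm H_4$, the run from $N_1$ to $N_s$ consists of $N_1$ followed by the images of $S_1,\dots,S_{s-1}$. None of these sequences leaves a new pending subproblem behind. Hence the $s$ distinct subproblems $M_{14},\dots,M_{s4}$, each reached by backtracking, were all pending at $N_1$. Since $s>\nu$, this contradicts Lemma 4.2(iii). □

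We can now answer the question of Ref. 1 for polynomial mappings.

**Theorem 4.3.** Assume (C1)–(C3), and let Step k of AL(MIP) choose its pair by any rule. The following statements are equivalent:

(i) AL(BLP) is embedded in AL(MIP) through a polynomial reformulation;

(ii) AL(BLP) is embedded in AL(MIP) through a polynomial mapping;

(iii) P = NP.

**Proof.** Statement (i) implies (ii), and (iii) implies (i) by Theorem 4.2(iii). Assume (ii). We decide in polynomial time whether a formula $\psi$ in conjunctive normal form is satisfiable. We may assume that $\psi$ has no empty clause.

Maintain a list of formulas, initially $(\psi)$, which contains a satisfiable formula if and only if $\psi$ is satisfiable. For each variable in turn, replace every formula by its two restrictions, and delete those containing an empty clause.

Then, while at least four formulas remain, apply Proposition 4.1 to copies of four of them on disjoint variables, and delete the formula whose index $j$ is returned. Since $\mathrm H_j$ is false, either this formula is unsatisfiable or another of the four is satisfiable. The property of the list is therefore preserved.

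The list never has more than six formulas. Once all variables are assigned, it is nonempty if and only if $\psi$ is satisfiable. Hence P = NP. □

**4.5. Example.** Take $n=1$ in Section 3.2, so that $W=25$ and $Z=610$. At $D_1$, we have $y_1=t=0$ and $z^*=603$. The penalties of $e_1,\dots,e_4$ are 100, 75, 50, 25. Step h thus compares the incumbent value with 503, 528, 553, 578.

| Hypothesis | $z_{\rm opt}$ | Fixed at 0 by Step h | Branching variable |
|---|---|---|---|
| $\mathrm H_1$ | 484 | none | $\alpha(e_1)$ |
| $\mathrm H_2$ | 509 | $\alpha(e_1)$ | $\alpha(e_2)$ |
| $\mathrm H_3$ | 534 | $\alpha(e_1),\alpha(e_2)$ | $\alpha(e_3)$ |
| $\mathrm H_4$ | 559 | $\alpha(e_1),\alpha(e_2),\alpha(e_3)$ | $\alpha(e_4)$ |

A single subproblem of this kind is not enough for our argument, because AL(MIP) might reach the four successors through subproblems left pending during the first phase. The variables $y_i$ repeat the situation $2^n$ times, which exhausts that supply.

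## 5. Discussion

Audet et al. proposed to order algorithms by embedding. Theorem 4.2(ii) shows why the mappings should be restricted in such a study: an unrestricted mapping can record an entire run. With polynomial mappings, every static algorithm lies below AL(MIP), which lies below AL(BLP), and the second relation is strict exactly when P ≠ NP.

The results also locate the difference between the two algorithms. The follower problems, the rationality tests, and the monotonicity relations of AL(BLP) can all be reproduced by a mixed 0–1 program of polynomial size. The obstacle is Step h, through which the incumbent selects the branching variable without a new relaxation being solved.

The reformulation of Section 3.1 contains circuits and large constants, and it is not meant for computation. Theorem 4.3 concerns term-by-term embedding and gives no lower bound on running times. Its proof uses (C1), (C2), and the fact that Step k of AL(MIP) fixes one variable at a time. It does not cover a variant of AL(MIP) that fixes several variables at once, nor a weaker notion of embedding that allows additional subproblems between consecutive images. Both questions remain open.
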